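# On Optimal Stopping Rules for Payoffs with Given Marginal Distributions

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Integrable payoffs $x_1,x_2,\dots$ are offered one at a time, and one of them must be accepted on the basis of the information then available. If a deadline $N$ is imposed, backward induction yields an optimal rule. When does the passage to the limit $N\to\infty$ solve the problem without a deadline?

Chow and Robbins [1, Theorem 2], extending [2], showed that it does if $x_n=x_n'-x_n''=x_n^*-x_n^{**}$, with adapted components such that

$$E\sup_n (x_n')^+<\infty,\quad 0\le x_n''\uparrow\infty,\quad \text{the }(x_n^*)^-\text{ are uniformly integrable},\quad x_n^{**}\le cx_n''.\tag{1}$$

Later work [3, 4, 5] separated the existence of an optimal rule, for which $E\sup x_n^+<\infty$ and $x_n\to-\infty$ suffice, from the convergence of the values. For the latter it gives conditions of the type $\liminf\int_{\{t>n\}}x_n^-=0$ on the rules $t$, and similar conditions involving the unknown limits of the induction. For Markov processes see [6], which also has examples of non-convergence. The extreme values of a problem with a finite deadline and prescribed marginal distributions were found in [7].

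We replace (1) by two explicit integral tests. Assuming $E\sup x_n^+<\infty$, they give a sufficient condition which contains (1) but requires neither uniform integrability nor $x_n\to-\infty$ (Theorem 1). Our main result, Theorem 2, shows that the tests are exact in the following sense. Let $\mu_1,\mu_2,\dots$ be arbitrary distributions with finite means, and consider all problems, with any dependence and any information, in which $x_n$ has distribution $\mu_n$ for all large $n$. We give necessary and sufficient conditions on the $\mu_n$ for the conclusion of Chow and Robbins to hold, with a finite value, in all these problems. Whenever all the values are finite we also determine the supremum of the limiting error of backward induction. The necessity refers to this class of problems, not to each member of it. As an application we find how fast losses may grow in relation to a cost of observation.

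## 2. Truncation of a sampling variable

A *stochastic sequence* consists of $\sigma$-algebras $\mathcal F_1\subset\mathcal F_2\subset\cdots$ in a probability space and integrable random variables $x_n$ measurable $(\mathcal F_n)$. A *sampling variable* (s.v.) is an almost surely finite stopping time. Let $C$ be the class of s.v.'s with $Ex_t^-<\infty$, and let $V=\sup_{t\in C}Ex_t$. As in [1], put

$$\beta_N^N=x_N,\qquad \beta_n^N=\max[x_n,E(\beta_{n+1}^N\mid\mathcal F_n)],\qquad \beta_n=\lim_{N\to\infty}\beta_n^N,$$

and let $s\le\infty$ be the first $n$ with $x_n=\beta_n$. We shall use the facts [1, §3] that $\beta_n=\max[x_n,E(\beta_{n+1}\mid\mathcal F_n)]$ and that

$$V_N=\max_{t\le N}Ex_t=E\beta_1^N\ \uparrow\ V_\infty=E\beta_1\le V.$$

**Definition.** A stochastic sequence is *solvable* if $P(s<\infty)=1$ and $Ex_s=V_\infty=V<\infty$.

Let $w_n\ge0$ be integrable and measurable $(\mathcal F_n)$. Let $q_n$ be the non-increasing function on $(0,1)$ which has the distribution of $w_n$ under Lebesgue measure, and set $\Phi_n(p)=\int_0^pq_n$. For $0\le p\le1$ and $N\ge n$ define

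$$\Lambda_n^N(p)=\min\Big\{\sum_{k=n}^N\int_{u_{k+1}}^{u_k}q_k\ :\ p=u_n\ge u_{n+1}\ge\dots\ge u_{N+1}=0\Big\}.\tag{2}$$

Equivalently, $\Lambda_N^N=\Phi_N$ and

$$\Lambda_n^N(p)=\min_{0\le v\le p}\,[\Phi_n(p)-\Phi_n(v)+\Lambda_{n+1}^N(v)].\tag{3}$$

These quantities decrease with $N$, and we write $\Lambda_n$ for the limit. The number $\Lambda_1^N(1)$ is a form of one of the extreme values studied in [7]. What matters here is the behavior of $\Lambda_n(p)$ for small $p$.

**Lemma 1.** *The function $\Lambda_n$ is concave, $\Lambda_n(0)=0$, $\Lambda_n\le\Lambda_{n+1}$, and*

$$0\le\Lambda_n(p')-\Lambda_n(p)\le\Phi_n(p')-\Phi_n(p)\qquad(p\le p').\tag{4}$$

*If $\Phi_n\le\Phi_{n+1}$ for all $n$, then $\Lambda_n=\Phi_n$.*

*Proof.* It suffices to treat $\Lambda_n^N$. Taking $v=p$ in (3) gives $\Lambda_n^N\le\Lambda_{n+1}^N$. The first inequality in (4) follows on replacing each $u_k$ by $\min(u_k,p)$, and the second on raising $u_n$ from $p$ to $p'$. In particular $\Lambda_n^N$ is continuous. The last assertion follows from (3) by induction.

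Suppose that $F=\Lambda_{n+1}^N$ is concave, and put $G=\Lambda_n^N$. If $G$ is not concave, there are an affine function $\ell$ and an interval at whose ends $G-\ell$ vanishes and on which it has a negative minimum. Let $p_0$ be the least point of the interval at which this minimum is attained, and let $v$ attain the minimum in (3) for $p=p_0$. Put $H=F$ if $v=p_0$, and $H=\Phi_n-\Phi_n(v)+F(v)$ if $v<p_0$. Then $H$ is concave, $H\ge G$ near $p_0$, and $H(p_0)=G(p_0)$. The concave function $H-\ell$ has a local minimum at $p_0$ and is therefore constant near $p_0$. Hence $G-\ell$ attains its minimum to the left of $p_0$, a contradiction. ∎

**Lemma 2.** *For $N\ge n$ there is a s.v. $\rho$ with $n\le\rho\le N$ such that $\int_Bw_\rho\le\Lambda_n^N(P(B))$ for all $B\in\mathcal F_n$.*

*Proof.* Put $z_N=w_N$ and $z_k=\min[w_k,E(z_{k+1}\mid\mathcal F_k)]$, and let $\rho$ be the first $k\ge n$ with $z_k=w_k$. Then $E(w_\rho\mid\mathcal F_n)=z_n$. We prove by backward induction that

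$$E(z_kf)\le\Lambda_k^N(Ef)\quad\text{for all }\mathcal F_k\text{-measurable }f\text{ with }0\le f\le1.\tag{5}$$

Let $Ef=p$ and $0\le v\le p$. Choose $y\in[0,\infty]$ and $a\in[0,1]$ so that $g=f(1_{\{w_k>y\}}+a1_{\{w_k=y\}})$ has mean $v$. The integral of $f-g$ over $\{w_k>b\}$ vanishes for $b\ge y$, and is at most $\min(p,P(w_k>b))-v$ for $b<y$. Therefore

$$E[w_k(f-g)]\le\int_0^\infty[\min(p,P(w_k>b))-v]^+\,db=\int_v^pq_k.$$

For $k=N$ take $v=0$ to obtain (5). For $k<N$ we have

$$E(z_kf)\le E[w_k(f-g)]+E(z_{k+1}g)\le\int_v^pq_k+\Lambda_{k+1}^N(v),$$

and (5) follows from (3). ∎

We can now state the first test. For $\varepsilon>0$ put

$$\pi_n(\varepsilon)=\inf\{p:\Lambda_n(p)\ge\varepsilon\},$$

with $\pi_n(\varepsilon)=1$ if there is no such $p$. By Lemma 1, $\pi_n(\varepsilon)$ decreases to a limit $\pi_\infty(\varepsilon)$. Let $S_n=\sup_{k>n}x_k$, and for $\lambda>0$ make either of the choices

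$$R_n(\lambda)=P(S_n>-\lambda)\qquad\text{or}\qquad R_n(\lambda)=\sum_{k>n}P(x_k>-\lambda).\tag{6}$$

Define

$$I(\varepsilon)=\int_0^\infty\max\Big\{\pi_\infty(\varepsilon),\ \sup_n[\pi_n(\varepsilon)-R_n(\lambda)]\Big\}\,d\lambda,\qquad \Delta=\sup\{\varepsilon>0:I(\varepsilon)<\infty\},\tag{7}$$

where the supremum of the empty set is $0$. The function $I$ is non-decreasing. Since $\pi_n(\varepsilon)-R_n(\lambda)\le P(x_{n+1}\le-\lambda)$, which is integrable in $\lambda$, omitting finitely many $n$ in (7) does not affect the finiteness of $I(\varepsilon)$.

**Lemma 3.** *Assume that for some integrable $Y\ge0$ and some constant $c\ge0$,*

$$x_n^-\le w_n+E(Y+cS_n^-\mid\mathcal F_n),\qquad n=1,2,\dots\tag{8}$$

*Then $V\le V_\infty+\Delta$.*

Note that (8) always holds with $w_n=x_n^-$.

*Proof.* Let $t\in C$ and $p_n=P(t>n)$. We first show that

$$\liminf_{n\to\infty}\Lambda_n(p_n)\le\Delta.\tag{9}$$

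If the left side exceeds $\varepsilon>0$, then $p_n\ge\pi_n(\varepsilon)$ for all large $n$, so that $\pi_\infty(\varepsilon)=0$. On $\{t>n\}$ we have $x_t\le S_n$. Hence for all large $n$ and all $\lambda$,

$$\pi_n(\varepsilon)-R_n(\lambda)\le P(t>n,\ S_n\le-\lambda)\le P(x_t\le-\lambda).$$

Thus $I(\varepsilon)<\infty$, which proves (9).

Now take $\rho$ from Lemma 2 and set $t'=\min(t,\rho)\le N$. The event $\{\rho=k<t\}$ belongs to $\mathcal F_k$, and on it $S_k^-\le x_t^-$. By (8),

$$\int_{\{\rho<t\}}x_\rho^-\le\int_{\{t>n\}}(w_\rho+Y+cx_t^-).$$

Consequently

$$V_N\ge Ex_{t'}\ge\int_{\{t\le n\}}x_t-\int_{\{t>n\}}[Y+(1+c)x_t^-]-\Lambda_n^N(p_n).$$

Let $N\to\infty$, then let $n\to\infty$ along a subsequence, and use (9). ∎

## 3. Optimality of the rule $s$

In this section we assume that

$$Z=\sup_nx_n^+\text{ is integrable},\qquad \limsup_{n\to\infty}x_n\le\theta\ \text{ a.s.},\tag{10}$$

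where $-\infty\le\theta<\infty$ is a constant. The first lemma is a standard martingale argument (cf. [4, 8]).

**Lemma 4.** *Let $\zeta=x_s$ if $s<\infty$ and $\zeta=\theta$ otherwise. If $B\in\mathcal F_n$ and $B\subset\{s\ge n\}$, then $\int_B\beta_n\le\int_B\zeta$. In particular, if $\theta=-\infty$ then $s$ is a s.v., and whenever $s$ is a s.v. we have $Ex_s\ge V_\infty$.*

*Proof.* For $k\ge j$ we have $x_k\le\beta_k\le E(\sup_{i\ge j}x_i\mid\mathcal F_k)$. Letting $k$ and then $j$ tend to infinity gives $\limsup\beta_k\le\theta$. The sequence $\beta_{\min(k,s)}$ is a martingale whose upper limit is at most $\zeta$. It is bounded above by the uniformly integrable martingale $E(Z\mid\mathcal F_k)$ stopped at $s$. Fatou's lemma gives the first assertion, and the others follow on taking $n=1$ and $B$ the whole space. ∎

Let $\mu_n$ be the distribution of $x_n$, and let $Q_n(u)=\inf\{y:\mu_n(-\infty,y]\ge u\}$. For finite $\theta$ define

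$$M_n(\lambda)=\sum_{k>n}\int_{y>\theta+1/\lambda}(y-\theta)\,\mu_k(dy),\qquad
J(p,m)=\int_0^\infty\sup_{n\ge m}\,[p(Q_n(p)-\theta)-M_n(\lambda)]^+\,d\lambda.\tag{11}$$

The second test is the following. We say that *condition* (E) holds if at least one of these statements is true:

- (E1) $\theta=-\infty$;
- (E2) $\theta$ is finite, $\mu_n(\theta,\infty)=0$ for all large $n$, and $\limsup\mu_n\{\theta\}=1$;
- (E3) $\theta$ is finite, and $J(p,m)=\infty$ for all $0<p<1$ and $m\ge1$.

For a given $\theta$, condition (E) is unaffected by a change in finitely many $\mu_n$.

**Lemma 5.** *Under* (10) *and* (E), $P(s<\infty)=1$.

*Proof.* Lemma 4 disposes of (E1). Otherwise we may subtract a constant and assume that $\theta=0$. Suppose that $P(s=\infty)=2p>0$. The event $B_n=\{s>n,\ x_n\ge Q_n(p)\}$ has probability at least $p$, and on it $x_n<\beta_n$. By Lemma 4,

$$Q_n(p)P(B_n)<\int_{\{n<s<\infty\}}x_s^+.\tag{12}$$

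Under (E2) the right side vanishes for large $n$, while $Q_n(p)=0$ for infinitely many $n$. This is impossible. In general (12) yields

$$pQ_n(p)\le M_n(\lambda)+\int_{\{s<\infty,\ 0<x_s\le1/\lambda\}}x_s.$$

The last term does not depend on $n$, and its integral over $0<\lambda<\infty$ is at most $1$. Thus $J(p,1)\le1$, which contradicts (E3). ∎

Lemmas 3, 4 and 5 together give

**Theorem 1.** *Assume* (8) *and* (10). *If $I(\varepsilon)=\infty$ for every $\varepsilon>0$ and* (E) *holds, then the sequence is solvable.*

This generalizes Theorem 2 of [1]. Indeed, assume (1) and put $Z'=\sup(x_n')^+$. Then (10) holds with $\theta=-\infty$. Also $S_n\le Z'-x_n''$, so that

$$x_n''\le E(Z'+S_n^-\mid\mathcal F_n).\tag{13}$$

Since $x_n^-\le(x_n^*)^-+cx_n''$, condition (8) holds with $w_n=(x_n^*)^-$ and $Y=cZ'$. Uniform integrability makes $\sup_n\Phi_n(p)\to0$ as $p\to0$. As $\Lambda_n\le\Phi_n$, we obtain $\pi_\infty(\varepsilon)>0$, and the integrand in (7) is bounded away from zero.

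## 4. Necessity of the conditions

Let $\mu=(\mu_1,\mu_2,\dots)$ be any sequence of distributions on the line with finite means. Denote by $K(\mu)$ the class of all stochastic sequences, on all probability spaces, in which $x_n$ has distribution $\mu_n$ for all but finitely many $n$. The initial terms are left free because a single large payoff at the start can make a problem trivial.

In this section $I$ and $\Delta$ are computed from

$$q_n=Q_n^-,\qquad R_n(\lambda)=\sum_{k>n}\mu_k(-\lambda,\infty),\tag{14}$$

and (E) refers to

$$\theta=\inf\Big\{b:\sum_n\int(y-b)^+\mu_n(dy)<\infty\Big\}\in[-\infty,\infty].\tag{15}$$

Thus all of them depend on $\mu$ alone. Series like that in (15) occur in the theory of maximally dependent variables [9]. If $\theta<\infty$, then every member of $K(\mu)$ satisfies (10), because $E\sum(x_n-b)^+<\infty$ for $b>\theta$.

Both of our constructions rest on the next lemma, in which $|\nu|$ denotes the total mass of $\nu$.

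**Lemma 6.** *Let $\eta_1,\eta_2,\dots$ be finite measures on $[0,\infty)$, put $T_n(\lambda)=\sum_{k>n}\eta_k[0,\lambda)$, and let $0\le e_n\to0$. Suppose that*

$$h(\lambda)=\sup_{n\ge n_0}[e_n-T_n(\lambda)]^+$$

*is integrable over $(0,\infty)$. Then there are measures $\nu_k\le\eta_k$ such that*

$$\sum_{k>n}|\nu_k|\ge e_n\quad(n\ge n_0),\qquad\sum_k\int(1+z)\,\nu_k(dz)<\infty.\tag{16}$$

*Proof.* Let $H_0=\sup_{n\ge n_0}e_n$. Suppose first that $\sum_k\eta_k[0,\lambda)=\infty$ for some $\lambda$. Choose $n_0<n_1<\cdots$ so that, for $i\ge1$,

$$e_n\le2^{-i}H_0\quad(n\ge n_i),\qquad\sum_{n_i<k\le n_{i+1}}\eta_k[0,\lambda)\ge H_0.$$

For $n_i<k\le n_{i+1}$ choose $\nu_k\le\eta_k$ concentrated on $[0,\lambda)$, with combined mass $2^{1-i}H_0$. Put $\nu_k=0$ for $k\le n_1$. Then (16) holds.

Now suppose that all $T_n(\lambda)$ are finite. Put $D_0=[0,1)$ and, for $j\ge1$, $D_j=[2^{j-1},2^j)$ and $H_j=h(2^{j-1})$. Since $h$ is non-increasing and integrable, $\sum2^jH_j<\infty$. Let $b_n^j=\sum_{k>n}\eta_k(D_j)$. On $D_j$ let $\nu_k$ be the multiple of $\eta_k$ with mass

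$$\min(b_{k-1}^j,H_j)-\min(b_k^j,H_j)\le\eta_k(D_j).$$

The second sum in (16) is at most $\sum_j(1+2^j)H_j$, and the first equals $\sum_j\min(b_n^j,H_j)$.

Fix $n\ge n_0$, and let $j$ be the first index with $b_n^j\ge H_j$. If $j=0$, the first sum is at least $H_0\ge e_n$. If $j\ge1$, it is at least $T_n(2^{j-1})+h(2^{j-1})\ge e_n$. If there is no such index, it equals $\lim_{\lambda\to\infty}[T_n(\lambda)+h(\lambda)]\ge e_n$. ∎

We shall use Strassen's theorem [10, Theorem 8]: a sequence of distributions on the line with finite means which increases in the convex order is the sequence of marginal distributions of a martingale. Its use in stopping problems with given marginals is due to [7].

We also use the distributional transform [11]. If $y$ has distribution function $H$ and $\xi$ is an independent uniform variable on $(0,1)$, then $U=H(y-)+\xi[H(y)-H(y-)]$ is uniform, and $y$ equals its quantile function at $U$ almost surely.

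**Lemma 7.** *Suppose that $\theta<\infty$ and $I(\varepsilon)<\infty$. For every $\delta>0$ there is a member of $K(\mu)$ with $s=1$, $Ex_s=V_\infty$, and $V\ge V_\infty+\varepsilon-\delta$.*

*Proof.* (a) Write $\pi_n=\pi_n(\varepsilon)$. Since $I(\varepsilon)<\infty$, we have $\pi_n\downarrow0$. Apply Lemma 6 with $e_n=\pi_n$ and with $\eta_k$ the image of $\mu_k$ under $y\mapsto y^-$, and put $d_k=|\nu_k|$. A part of $\eta_k$ with mass $d_k$ has first moment at least $\int_{1-d_k}^1q_k$. Hence

$$\pi_n\le D_n=\sum_{k>n}d_k\downarrow0,\qquad\sum_k\int_{1-d_k}^1q_k<\infty.$$

Fix $b>\max(\theta,0)$, and choose $m\ge2$ so large that $\pi_m<1$ and

$$b\pi_m+\sum_{k\ge m}\int(y-b)^+\mu_k(dy)+\sum_{k>m}\int_{1-d_k}^1q_k<\delta.\tag{17}$$

(b) For $n\ge m$ we have $\Lambda_n(\pi_n)=\varepsilon$. By Lemma 1,

$$\min(\Lambda_n(p),\varepsilon)=\int_0^pr_n,$$

where $r_n$ is non-increasing, positive on $(0,\pi_n)$, zero on $(\pi_n,1)$, and $r_n\le q_n$ almost everywhere. Each $r_n$ has integral $\varepsilon$, and

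$$\int_0^1(r_n-a)^+=\max_p\,[\min(\Lambda_n(p),\varepsilon)-ap]$$

increases with $n$ for every real $a$. The distributions of the $r_n$ therefore increase in the convex order. Let $L_m,L_{m+1},\dots$ be a martingale with these distributions.

Let $\xi,\xi'$ be uniform variables, independent of each other and of the martingale. For $n\ge m$ let $\mathcal F_n$ be generated by $\xi,\xi',L_m,\dots,L_n$, and for $n<m$ let it be trivial. Let $\tau$ be the first $n\ge m$ with $L_n=0$. A non-negative martingale remains at zero once it is there, so $P(\tau>n)=\pi_n$.

(c) On $B=\{\tau>m\}$ put $W=\pi_\tau+\xi(\pi_{\tau-1}-\pi_\tau)$. The distribution of $W$ on $B$ is Lebesgue measure on $(0,\pi_m)$. On $B$ let $t$ be the first $n\ge m$ with $D_n<W$, and off $B$ let $t=m$. Since $W\le\pi_{\tau-1}\le D_{\tau-1}$ on $B$, we have $t\ge\tau$. Thus $t$ is a s.v., and $P(t=k)\le d_k$ for $k>m$.

For $n\ge m$ let $U_n$ be the distributional transform, by means of $\xi'$, of $y_n=1_{\{t=n>m\}}-L_n$. On $\{L_n>0\}$ we have $y_n=-L_n$, and elsewhere $y_n$ is $0$ or $1$. Hence almost surely $L_n=r_n(U_n)$, and $U_n\ge1-d_n$ on $\{t=n>m\}$. Define $x_n=Q_n(U_n)$. Then $x_n$ is measurable $(\mathcal F_n)$, has distribution $\mu_n$, and satisfies $x_n^-=q_n(U_n)\ge L_n$.

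(d) If $\rho\ge m$ is a bounded s.v., then $\int_BL_\rho=\int_BL_m=\varepsilon$. Therefore

$$\int_Bx_\rho\le b\pi_m+\sum_{k\ge m}E(x_k-b)^+-\varepsilon,\qquad\text{while}\qquad\int_Bx_t^-\le\sum_{k>m}\int_{1-d_k}^1q_k.$$

By (17), replacing $\rho$ by $t$ on $B$ increases the expected payoff by at least $\varepsilon-\delta$.

Let $v$ be the supremum of $Ex_\rho$ over bounded $\rho\ge m$, which is finite, and set $x_1=\dots=x_{m-1}=v$. Then $\beta_1=V_\infty=v$, $s=1$, and $V\ge v+\varepsilon-\delta$. ∎

**Lemma 8.** *Suppose that $\theta$ is finite, $\Delta<\infty$, and* (E) *fails. Then some member of $K(\mu)$ has no optimal s.v.*

*Proof.* (a) By (15), $\mu_n(b,\infty)\to0$ for $b>\theta$. Moreover

$$\sum_n\mu_n(b,\infty)=\infty\qquad(b<\theta),\tag{18}$$

since $(y-b)^+\le(b'-b)1_{\{y>b\}}+(y-b')^+$ for $b'>\theta$. Thus $a(p)=\limsup_nQ_n(p)$ is non-decreasing in $p$ and is at most $\theta$.

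It is also finite. For if $a(p)=-\infty$, then $\Lambda_n(u)\ge u\inf_{k\ge n}q_k(p)\to\infty$ for $0<u\le p$, so that $\pi_\infty(\varepsilon)=0$ for every $\varepsilon$. By (18) the integrand in (7) would then vanish for large $\lambda$, giving $\Delta=\infty$.

(b) We shall find a continuity point $p$ of $a(\cdot)$ and numbers $d_k$ such that, with $a=a(p)$ and $\kappa=p/2$,

$$0\le d_k\le\mu_k(a,\infty),\qquad\sum d_k<\infty,\qquad G_n=\sum_{k>n}\int_{1-d_k}^1(Q_k-a)>\kappa(Q_n(p)-a)\tag{19}$$

for all large $n$. For a given $p$ let $e_n=p(Q_n(p)-a)^+$, which tends to zero. Let $\eta_k$ be the image under $y\mapsto1/(y-a)$ of the measure $(y-a)\mu_k(dy)$ on $(a,\infty)$. There are three cases.

*Case 1: $a(p)<\theta$ for some $p$.* Decrease $p$ to a continuity point. By (18), $T_n(\lambda)=\infty$ for large $\lambda$, so Lemma 6 applies.

*Case 2: $a(\cdot)\equiv\theta$, and $\mu_k(\theta,\infty)>0$ for infinitely many $k$.* Since (E3) fails, $J(p,n_0)<\infty$ for some $p$ and $n_0$. Here $T_n=M_n$, so Lemma 6 again applies.

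In both cases let $f_k\le1$ be a density of $\nu_k$ with respect to $\eta_k$. The measure $f_k(1/(y-a))\mu_k(dy)$ on $(a,\infty)$ has mass $d_k=\int z\,\nu_k(dz)$, and the integral of $y-a$ with respect to it is $|\nu_k|$. Hence $\int_{1-d_k}^1(Q_k-a)\ge|\nu_k|$, and (16) gives $\sum d_k<\infty$ and $G_n\ge e_n$. Replacing $d_k$ by $\max(d_k,2^{-k}\mu_k(a,\infty))$ makes every $G_n$ positive as well, and (19) follows.

*Case 3: $a(\cdot)\equiv\theta$, and $\mu_k(\theta,\infty)=0$ for all large $k$.* Since (E2) fails, there is a $p$ such that $Q_n(p)<\theta$ for all large $n$. Take $d_k=0$.

(c) Choose $m$ so that (19) holds for $n\ge m$ and $\sum_{k>m}d_k<\min(\kappa,1-p)$. Let $\tau$ take the value $m$ with probability $1-\kappa$, the value $k>m$ with probability $d_k$, and the value $\infty$ with the remaining positive probability.

Given $\tau$, let $U_m,U_{m+1},\dots$ be independent. Let $U_n$ be uniform on $(0,p)$ if $\tau>n$, and uniform on $(1-d_n,1)$ if $\tau=n>m$. In the other cases give $U_n$ the distribution which makes it unconditionally uniform on $(0,1)$. This is possible because $P(\tau>n)\le p$ and the two intervals are disjoint.

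For $n\ge m$ put $x_n=Q_n(U_n)$, and let $\mathcal F_n$ be generated by $\min(\tau,n+1),U_m,\dots,U_n$. For $n<m$ let $\mathcal F_n$ be trivial and $x_n=Ex_m-1$. This defines a member of $K(\mu)$.

On $\{m<\tau<\infty\}$ we have $x_\tau\ge a$. On $\{\tau=\infty\}$ we have $\limsup x_n\ge a$ almost surely. To see the latter, take $p'<p$ and a subsequence along which $Q_n(p')\to a(p')$. Infinitely many of the corresponding $U_n$ exceed $p'$, and $a(p')\to a$ as $p'\uparrow p$.

(d) Let $t\in C$. If $P(t<m)>0$, then $t$ is constant and is inferior to the constant $m$. Otherwise, since $P(\tau=\infty)>0$, some event $A=\{t=n<\tau\}$ with $n\ge m$ has positive probability.

For $N>n$ and $\delta>0$ let $\sigma$ be the smaller of $\tau$ and the first $k\ge N$ with $x_k>a-\delta$. By (c), $\sigma$ is a s.v., and on $A$

$$x_\sigma-a\ge(x_\tau-a)1_{\{\tau\le N\}}-\delta.$$

Given $\tau>n$, the variables $\tau,U_{n+1},U_{n+2},\dots$ are independent of $\mathcal F_n$. As $N\to\infty$ and $\delta\to0$, the conditional mean of the right side given $A$ therefore tends to

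$$G_n/P(\tau>n)\ge G_n/\kappa>Q_n(p)-a.$$

But $x_t\le Q_n(p)$ on $A$. For suitable $N$ and $\delta$, replacing $t$ by $\sigma$ on $A$ thus strictly increases the expected payoff. ∎

We collect these results in our main theorem.

**Theorem 2.** *Let $\mu_1,\mu_2,\dots$ be any distributions on the line with finite means. Define $I$ and $\Delta$ by* (7) *and* (14), *and $\theta$ by* (15).

(i) *$V<\infty$ for every member of $K(\mu)$ if and only if $\theta<\infty$.*

(ii) *If $\theta<\infty$, then*
$$\sup_{K(\mu)}\Big(V-\lim_{N\to\infty}V_N\Big)=\Delta.$$

(iii) *Every member of $K(\mu)$ is solvable if and only if $\theta<\infty$, $I(\varepsilon)=\infty$ for every $\varepsilon>0$, and* (E) *holds.*

*Proof.* (i) If $\theta<\infty$, then (10) holds and $V<\infty$. Conversely, let the $x_n$ be independent with distributions $\mu_n$, and let every $\mathcal F_n$ be generated by the whole sequence. Then $V\ge E\sup x_n$. If $V<\infty$, choose $b$ with $P(\sup x_n\le b)\ge\frac12$. For $y\ge b$,

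$$P(\sup x_n>y)\ge\sum_nP(x_n>y,\ x_k\le y\text{ for all }k\ne n)\ge\tfrac12\sum_nP(x_n>y).$$

Integration over $y\ge b$ gives $\theta\le b$.

(ii) Lemma 3, with $w_n=x_n^-$ and the second choice in (6), shows that the supremum is at most $\Delta$. The finitely many exceptional terms do not matter, by the remark after (7). Lemma 7 gives the opposite inequality.

(iii) Sufficiency follows from Theorem 1. Necessity follows from (i), (ii) and Lemma 8. ∎

**Corollary.** *Suppose that $\mu_n(-\lambda,\infty)\to0$ for every $\lambda$, as is the case under* (1). *Then every member of $K(\mu)$ is solvable if and only if $\sum\int y^+\mu_n(dy)<\infty$ and $I(\varepsilon)=\infty$ for every $\varepsilon>0$.*

*Proof.* Here $a(p)=-\infty$ for every $p$. By part (a) of the proof of Lemma 8, the conditions $\theta<\infty$ and $\Delta=0$ force $\theta=-\infty$. Now apply (iii). ∎

## 5. Three examples

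**(a) A positive error.** Let $0\le a_n\uparrow\infty$ and $1\ge p_n\downarrow0$, with $p_n>0$ and

$$\sum(a_{n+1}-a_n)p_n<\infty.\tag{20}$$

Let $\mu_n$ give mass $p_n$ to $-a_n-1/p_n$ and mass $1-p_n$ to $-a_n$. Then $\theta=-\infty$, and Lemma 1 gives

$$\Lambda_n(p)=\Phi_n(p)=a_np+\min(p/p_n,1).$$

Thus $\pi_n(1)\le p_n$. If $a_n<\lambda\le a_{n+1}$, then $R_k(\lambda)\ge1-p_n$ for $k<n$, so the integrand of $I(1)$ is at most $p_n$. By (20), $\Delta\ge1$.

If $a_n=n$ and $\varepsilon>1$, then $\pi_n(\varepsilon)\ge\min(1,(\varepsilon-1)/n)$, while $R_n(\lambda)=0$ for $\lambda\le n+1$. Hence $I(\varepsilon)=\infty$. In this case the supremum of $V-V_\infty$ over $K(\mu)$ is exactly $1$.

**(b) Failure of truncation at fixed times.** Let $P(\tau>n)=2^{-n}$ for $n\ge0$, let $\xi$ be an independent uniform variable, and let $\mathcal F_n$ be generated by $\xi$ and $\min(\tau,n+1)$. Put $B_n=\{\tau>n\}$ for even $n$, and $B_n=\{\tau>n,\ \xi<2^{-n}\}$ for odd $n$. Define

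$$w_n=3\cdot1_{\{\tau>n\}}+1_{B_n}/P(B_n),\qquad x_n=-n-w_n.$$

For every s.v. $t$ we have $E(\tau-t)^+=2P(\tau>t)$, so that $Ex_t\le-E\max(t,\tau)-P(\tau>t)$. Hence $\tau$ is the only optimal rule. Nevertheless $\int_{\{\tau>n\}}x_n^-\ge1$ for all $n$. The criterion $\liminf\int_{\{t>n\}}x_n^-=0$ therefore fails for the optimal rule itself. So does (1), which implies that criterion for every $t\in C$ [1, proof of Theorem 2].

Theorem 1 does apply. We have $n\le S_n^-$, so (8) holds with $c=1$. For $p>0$ and large odd $k$, take $u_n=\dots=u_k=p$, $u_{k+1}=4^{-k}$ and $u_{k+2}=0$ in (2). This gives $\Lambda_n(p)\le3p+2^{1-k}$, and hence $\Lambda_n(p)\le3p$ and $\pi_\infty(\varepsilon)>0$. The same argument shows that every sequence with these marginal distributions is solvable.

**(c) Payoffs which do not tend to $-\infty$.** Let $\mu_n$ be the distribution of $y/n$, where $P(y>u)=\exp(-u^\alpha)$ for $u\ge0$, and $\alpha>0$. Then $\theta=0$ and $\Lambda_n=0$, so $\Delta=0$. We claim that *every member of $K(\mu)$ is solvable if $\alpha\ge1$, while for $\alpha<1$ some member has no optimal rule.*

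Only (E3) is in question. With $g(u)=E(y1_{\{y>u\}})$ we have

$$pQ_n(p)=\kappa/n,\qquad M_n(\lambda)=\sum_{k>n}k^{-1}g(k/\lambda),$$

where $\kappa>0$ depends on $p$.

If $\alpha\ge1$, then $g(u)\le ce^{-u/2}$ for some $c$, and $M_n(\lambda)\le(2c\lambda/n)e^{-n/(2\lambda)}$. Taking $n=\lceil4\lambda\log\lambda\rceil$, we see that the integrand in (11) is at least $\kappa/(2n)$ for large $\lambda$. Hence $J(p,m)=\infty$.

If $\alpha<1$, use

$$M_n(\lambda)\ge\tfrac12g(2n/\lambda)\ge\tfrac12(Ey)\exp[-(2n/\lambda)^\alpha].$$

When $m$ is large and $n\ge m$, the inequality $M_n(\lambda)<\kappa/n$ implies $(2n/\lambda)^\alpha\ge\frac12\log n\ge1$. For $\lambda>2$ this gives first $n\ge\lambda/2$ and then $n\ge(\lambda/2)[\frac12\log(\lambda/2)]^{1/\alpha}$. The integrand in (11) is thus bounded and $O(\lambda^{-1}(\log\lambda)^{-1/\alpha})$, so $J(p,m)<\infty$. Lemma 8 applies.

## 6. Application to costs of observation

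In (1) the variable $x_n''$ represents an accumulated cost, and the losses may exceed a multiple of it only by a uniformly integrable amount. We ask how much more can be allowed, beginning with non-random costs.

**Theorem 3.** *Let $0\le a_n\uparrow\infty$ and $1\le b_1\le b_2\le\cdots$ be constants, let $1<r\le\infty$, and let $1/r+1/r'=1$. Consider the stochastic sequences for which there are an integrable $Z\ge0$, a constant $c\ge0$ and adapted $w_n\ge0$ such that, for all large $n$,*

$$x_n\le Z-a_n,\qquad x_n^-\le w_n+ca_n,\qquad\|w_n\|_r\le b_n.$$

*All of them are solvable if and only if $\sum(a_{n+1}-a_n)b_n^{-r'}=\infty$.*

*Proof.* Suppose that the series diverges. Enlarging $Z$, we may assume the first inequality for all $n$. Then (10) holds with $\theta=-\infty$. As in (13), condition (8) holds, the exceptional $x_n^-$ being absorbed in $Y$ and the corresponding $w_n$ taken to be zero.

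Hölder's inequality gives $\Lambda_n(p)\le b_np^{1/r'}$, so that $\pi_n(\varepsilon)\ge(\varepsilon/b_n)^{r'}$ for $\varepsilon\le1$. If $a_n\le2\lambda<a_{n+1}$, then $P(S_n>-\lambda)\le P(Z>\lambda)$. With the first choice in (6) it follows that

$$I(\varepsilon)\ge\tfrac12\varepsilon^{r'}\sum(a_{n+1}-a_n)b_n^{-r'}-EZ=\infty,$$

and Theorem 1 applies.

If the series converges, use Example (a) with $p_n=b_n^{-r'}$ and $w_n=-x_n-a_n$. Then $\|w_n\|_r=b_n$ and $\Delta\ge1$. ∎

For example, when $a_n=n$ it suffices that $Ew_n^2=O(n\log n)$, and $\log n$ cannot be replaced by $(\log n)^{1+\delta}$ for any $\delta>0$.

For random costs the answer depends on whether the cost of an observation is known before the observation is taken.

**Theorem 4.** *Let $\varphi$ be positive and non-decreasing on $[0,\infty)$, with $\varphi(a)\ge a$. Consider the stochastic sequences for which there are integrable $Y,Z\ge0$ and adapted $0\le A_n\uparrow\infty$ such that*

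$$x_n\le Z-A_n,\qquad x_n^-\le E(Y\mid\mathcal F_n)+\varphi(A_n),\qquad n=1,2,\dots$$

(i) *All of them are solvable if and only if $\varphi(a)=O(a)$ as $a\to\infty$.*

(ii) *All those for which $A_{n+1}$ is measurable $(\mathcal F_n)$ for every $n$ are solvable if and only if $\int_0^\infty da/\varphi(a)=\infty$.*

*Proof.* Sufficiency in (i) follows from (13) and Theorem 1, with $w_n=0$.

For sufficiency in (ii), Lemma 4 shows that we need only prove $V\le V_\infty$. Let $t\in C$. Then $EA_t\le EZ+Ex_t^-<\infty$, and the divergence of the integral implies

$$\liminf_{\lambda\to\infty}\varphi(\lambda)P(A_t>\lambda)=0.\tag{21}$$

Let $\rho$ be the first $n$ with $A_{n+1}>\lambda$. This is a s.v., and $\{t>\rho\}\subset\{A_t>\lambda\}$. For $k\le\rho$, either $k=1$ or $A_k\le\lambda$, so that $x_k^-\le x_1^-+E(Y\mid\mathcal F_k)+\varphi(\lambda)$. Using the s.v. $\min(t,\rho,N)$ and letting $N\to\infty$, we obtain

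$$V_\infty\ge\int_{\{t\le\rho\}}x_t-\int_{\{t>\rho\}}(x_1^-+Y)-\varphi(\lambda)P(A_t>\lambda).$$

By (21), $V_\infty\ge Ex_t$.

For necessity we shall choose constants $1\le a_1<a_2<\cdots\to\infty$ with $p_n=1/\varphi(a_n)<1$. Let $P(\tau>n)=p_n$, and let $\mathcal F_n$ be generated by $\min(\tau,n+1)$. For $n<\tau$ put $A_n=a_n$ and $x_n=-\varphi(a_n)$. For $n\ge\tau$ put $x_n=-A_n$, where $A_n$ is specified as follows.

If $\varphi(a)$ is not $O(a)$, choose the $a_n$ with $\sum a_np_n<\frac12$. Put $A_n=a_{\tau-1}+n-\tau$ for $n\ge\tau$, where $a_0=0$. Then

$$\int_{\{\tau>1\}}A_\tau\le\sum a_np_n<\tfrac12.$$

If $\int da/\varphi(a)<\infty$, put $A_n=a_n=m+n$ for all $n$. Since $1/\varphi$ is monotone and integrable, for large $m$ we have

$$\int_{\{\tau>1\}}A_\tau=(m+1)p_1+\sum p_n<\tfrac12.$$

In either case the relevant hypotheses hold with $Y=Z=0$, and $-x_n$ dominates the martingale $1_{\{\tau>n\}}/p_n$. Hence $\int_{\{\tau>1\}}x_\rho\le-1$ for every bounded s.v. $\rho$. Replacing $\rho$ by $\tau$ on $\{\tau>1\}$ gains more than $\frac12$, so that $V\ge V_\infty+\frac12$. ∎

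## References

[1] Chow, Y. S., and H. Robbins: On optimal stopping rules. Z. Wahrscheinlichkeitstheorie **2**, 33–49 (1963).

[2] Arrow, K. J., D. Blackwell and M. A. Girshick: Bayes and minimax solutions of sequential decision problems. Econometrica **17**, 213–244 (1949).

[3] Chow, Y. S., and H. Robbins: On values associated with a stochastic sequence. Proc. Fifth Berkeley Symposium on Math. Stat. and Prob. **1**, 427–440 (1967).

[4] Siegmund, D. O.: Some problems in the theory of optimal stopping rules. Ann. Math. Stat. **38**, 1627–1640 (1967).

[5] Chow, Y. S., H. Robbins and D. Siegmund: Great expectations: The theory of optimal stopping. Houghton Mifflin 1971.

[6] Jelito, D., and Ł. Stettner: Risk-sensitive optimal stopping with unbounded terminal cost function. arXiv:2104.00731 (2021).

[7] Müller, A., and L. Rüschendorf: On the optimal stopping values induced by general dependence structures. J. Appl. Prob. **38**, 672–684 (2001).

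[8] Snell, J. L.: Applications of martingale system theorems. Trans. Amer. Math. Soc. **73**, 293–312 (1952).

[9] Lai, T. L., and H. Robbins: Maximally dependent random variables. Proc. Nat. Acad. Sci. USA **73**, 286–288 (1976).

[10] Strassen, V.: The existence of probability measures with given marginals. Ann. Math. Stat. **36**, 423–439 (1965).

[11] Rüschendorf, L.: On the distributional transform, Sklar's theorem, and the empirical copula process. J. Statist. Plann. Inference **139**, 3921–3927 (2009).
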